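\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Exact validity of the effective sample size for the empirical correlation of two AR(1) processes with Gaussian increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical correlation of two AR(1) processes with coefficient $\alpha$ is commonly tested as if it came from $N=n(1-\alpha^2)/(1+\alpha^2)$ independent observations. This rule rests on an asymptotic variance. We prove that, for Gaussian increments, it is conservative at every significance level, for all $n$ and $\alpha$ with $N>2$. For $N\geq16$, this fails if $N$ is replaced by any number larger than $N+25$. The same bound gives finite-sample confidence intervals for the correlation of the increments. We then determine the largest valid effective sample size per observation for an arbitrary spectral density $f$. The classical value is valid if $\sup f\int f\leq2\int f^2$. The constant $2$ is sharp, and AR(1) processes approach it as $|\alpha|\to1$. Finally, we treat two different coefficients under reflecting or circular boundary conditions.
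\end{abstract}

\textbf{MSC 2020 Codes} Primary: 62M10, 60E15. Secondary: 60G15, 62H20.\\

\textbf{Keywords}: Autoregressive processes; Bartlett's formula; effective sample size; stochastic order; Student's distribution; Yule's ``nonsense correlation.''

\section{Introduction.}

In 1926, Yule \cite{yule} observed that the usual significance test for a correlation coefficient breaks down for time series. His ``nonsense correlation'' of two independent random walks does not even concentrate at zero (see \cite{esw}). For stationary series, Bartlett \cite{bartlett} showed in 1935 that serial dependence changes the asymptotic variance of the correlation by a computable factor. His formula gave rise to a simple remedy: keep the usual $t$-test, but replace the number of observations by an ``effective sample size.'' Versions of this test are standard in climatology \cite{bretherton}, ecology \cite{pyper}, spatial statistics \cite{clifford,dutilleul} and neuroscience \cite{cliff}.

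We examine this remedy in the model of Ernst and Huang \cite{eh}. Let
\begin{equation}\label{eq:model}
X_j=\alpha X_{j-1}+\xi_j,\qquad Y_j=\alpha Y_{j-1}+\eta_j,\qquad X_0=Y_0=0,
\end{equation}
where $|\alpha|<1$ and the pairs $(\xi_j,\eta_j)$ are i.i.d.\ centered Gaussian vectors with unit variances and correlation $r\in(-1,1)$. The processes are independent when $r=0$. With $\bar X$ and $\bar Y$ the sample means, the empirical correlation is
\[
\theta_n:=\frac{\sum_{j=1}^n(X_j-\bar X)(Y_j-\bar Y)}{\sqrt{\sum_{j=1}^n(X_j-\bar X)^2}\,\sqrt{\sum_{j=1}^n(Y_j-\bar Y)^2}},
\]
and the effective sample size is
\begin{equation}\label{eq:N}
N:=n\,\frac{1-\alpha^2}{1+\alpha^2}.
\end{equation}
The test compares $\sqrt{N-2}\,\theta_n/\sqrt{1-\theta_n^2}$ with a Student variable $t_{N-2}$.

The available theory does not say whether this test keeps its level. Ernst and Huang \cite{eh} give integral formulas for the moments of $\theta_n$, and they bound the Kolmogorov distance between its normalized law and the Gaussian law by a multiple of $\sqrt{\ln n/n}$ for large $n$. Related bounds in continuous time appear in \cite{dev}. An estimate of this kind, whatever its rate, leaves the sign of the error undetermined, and it is uninformative at levels smaller than the error. Approximate densities are derived in \cite{mcgregor,tonini}, and the accuracy of corrected tests is studied by simulation in \cite{andel,pyper,cliff}. The work closest to ours is that of Pillai \cite{pillai}. For two Gaussian paths with a common covariance, he expresses the correlation through the eccentricity of the scatter matrix and an independent uniform angle. He then obtains its exact density as an elliptic-integral transform of the density of a ratio of quadratic forms.

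We ask a different question: \emph{how many independent observations is a pair of AR(1) paths worth, if the answer must be safe at all significance levels simultaneously?} We have not found this question in the literature. There is no evident reason why a number obtained by matching one limiting variance should qualify, and we shall see that for some very simple processes it does not.

Our main result, Theorem \ref{thm:main}, is that for AR(1) processes it does. Whenever $N>2$,
\begin{equation}\label{eq:intro}
P\left(\frac{\sqrt{N-2}\;|\theta_n-r|}{\sqrt{(1-\theta_n^2)(1-r^2)}}>x\right)\leq P\big(|t_{N-2}|>x\big)\qquad\text{for all }x>0.
\end{equation}
There is no error term, and equality holds when $\alpha=r=0$. For instance, if $n=50$ and $\alpha=1/2$, then every entry of the classical table of critical correlations for $30$ observations is safe. Theorem \ref{thm:sharp} shows that $N$ is optimal up to a bounded number of observations, uniformly in $n$ and $\alpha$ subject to $N\geq16$. Inequality \eqref{eq:intro} also yields confidence intervals for $r$ and an explicit, exponentially small bound on the type II error. The corresponding bound in \cite[Section 5]{eh} has order $\sqrt{\ln n/n}$.

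The proof starts from Pillai's decomposition. The new ingredient is Theorem \ref{thm:identity}, which writes the tail of the radial variable in terms of the Laplace transform of $A^2/B$, where $A$ and $B$ are quadratic forms in a single Gaussian vector. The function $A^2/B$ is convex in $(A,B)$. Replacing it by a tangent plane leads to the Student tail, with no extra factor, provided the largest eigenvalue of the covariance is not too large.

The AR(1) process satisfies this proviso, but only just. In Theorem \ref{thm:stationary} we find, for every stationary Gaussian sequence with a spectral density, the largest $w$ such that $nw$ is a valid effective sample size for all $n$. Theorem \ref{thm:bartlett} compares this number with Bartlett's value. The two agree when the peak of the spectrum is at most twice Bartlett's variance factor, and this constant is sharp. They can differ for an AR(1) process observed in white noise.

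For two coefficients $\alpha$ and $\beta$ of the same sign, Bartlett's formula gives $n(1-\alpha\beta)/(1+\alpha\beta)$. Theorem \ref{thm:unequal} shows that this value is valid under reflecting boundary conditions, and that it is valid for circular processes after subtracting one. We do not know whether the analogous statement holds for unequal coefficients with the initial condition in \eqref{eq:model}. Throughout the paper the coefficients are regarded as known; see Remark \ref{rem:unknown}.

The rest of the paper proceeds as follows. Section \ref{sec:prelim} fixes notation and reduces the problem to one radial variable. Section \ref{sec:radius} computes its distribution and compares it with the Student case. Section \ref{sec:ar} contains the results for model \eqref{eq:model}. Section \ref{sec:stationary} treats general stationary sequences, and Section \ref{sec:unequal} treats unequal coefficients. Three proofs are deferred to Appendices A, B and C.

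\section{Preliminaries.}\label{sec:prelim}

\subsection{Notation.}

Let $\Gamma$ be a positive definite $n\times n$ matrix. Let $X$ and $Y$ be centered, jointly Gaussian vectors with
\[
\mathrm{Cov}(X)=\mathrm{Cov}(Y)=\Gamma,\qquad \mathrm{Cov}(X,Y)=r\Gamma,\qquad |r|<1.
\]
Let $\Pi$ be the orthogonal projection onto a fixed subspace $H$ of dimension $d=n-k\geq2$, and let $\theta$ be the cosine of the angle between $\Pi X$ and $\Pi Y$. Thus $\theta$ is the correlation of the residuals after $k$ deterministic regressors have been removed. When $H$ is the orthogonal complement of the constants, $k=1$ and $\theta=\theta_n$. The law of $\theta$ does not change if $\Gamma$ is multiplied by a positive number. We put
\[
T_r:=\frac{\theta-r}{\sqrt{(1-\theta^2)(1-r^2)}}=\sinh(\artanh\theta-\artanh r).
\]
For independent observations, this is the statistic for which Samiuddin \cite{samiuddin} and Kraemer \cite{kraemer} proposed a Student approximation.

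For real $m>0$, define
\[
Q_m(x):=P\big(|t_m|>x\sqrt m\big).
\]
Let $G_1,G_2$ be standard normal and let $\chi_m^2$ be chi-square, all independent. Write $(G_1,G_2)/\chi_m=R_m(\cos\varphi,\sin\varphi)$. Then $\varphi$ is uniform and independent of $R_m$, and $P(R_m^2>y)=Ee^{-y\chi^2_m/2}=(1+y)^{-m/2}$. Hence
\begin{equation}\label{eq:student}
Q_m(x)=\frac2\pi\int_0^{\pi/2}\left(1+\frac{x^2}{\sin^2\varphi}\right)^{-m/2}d\varphi\leq(1+x^2)^{-m/2}.
\end{equation}
In particular, $Q_m(x)$ decreases in $m$. We call a number $N'>2$ a \emph{valid sample size} if, when $X$ and $Y$ are independent,
\[
P\left(\frac{|\theta_n|}{\sqrt{1-\theta_n^2}}>x\right)\leq Q_{N'-2}(x)\qquad\text{for all }x>0.
\]
The law of $\theta_n$ is then symmetric, so one-sided tests are covered as well.

Let $\Gamma_H$ be the restriction of $\Pi\Gamma\Pi$ to $H$, with eigenvalues $\lambda_1\geq\dots\geq\lambda_d>0$. For model \eqref{eq:model}, these are proportional to the positive eigenvalues of the matrix $K_n$ in \cite{eh}. With $W_1,\dots,W_d,V_1,\dots,V_d$ independent and standard normal, let $Z$ be the symmetric $2\times2$ matrix with entries
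\[
Z_{11}=\sum_{j=1}^d\lambda_jW_j^2,\qquad Z_{12}=\sum_{j=1}^d\lambda_jW_jV_j,\qquad Z_{22}=\sum_{j=1}^d\lambda_jV_j^2.
\]
The Gram matrix of $(\Pi X,\Pi Y)$ has the law of $LZL$, where $L$ is the positive square root of $\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$. We shall take $\theta$ to be the correlation computed from $LZL$.

\subsection{Polar coordinates for the scatter matrix.}

Define $R>0$ and $\varphi\in[0,2\pi)$, almost surely, by
\begin{equation}\label{eq:polar}
\frac{(Z_{11}-Z_{22},\,2Z_{12})}{2\sqrt{\det Z}}=R\,(\cos\varphi,\sin\varphi),\qquad\text{so that}\quad\frac{Z_{11}+Z_{22}}{2\sqrt{\det Z}}=\sqrt{1+R^2}.
\end{equation}
The following lemma is contained in \cite[Theorems 1 and 9]{pillai}; the underlying rotation invariance was used in \cite{erz}. We include the short proof.

\begin{lemma}\label{lem:polar}
The angle $\varphi$ is uniform and independent of $R$, and
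\[
\frac{\theta}{\sqrt{1-\theta^2}}=\frac{R\sin\varphi+r\sqrt{1+R^2}}{\sqrt{1-r^2}}.
\]
\end{lemma}

\begin{proof}
Rotating every vector $(W_j,V_j)$ by the same angle preserves their joint law, fixes $R$, and shifts $\varphi$ by twice that angle. This gives the first assertion. The second follows from $(LZL)_{12}=Z_{12}+\frac r2(Z_{11}+Z_{22})$ and $\det(LZL)=(1-r^2)\det Z$.
\end{proof}

We next show that independence is the least favorable case.

\begin{lemma}\label{lem:r}
For every $x>0$,
\[
P(|T_r|>x)\leq P(R|\sin\varphi|>x)=\frac2\pi\int_0^{\pi/2}P\left(R^2>\frac{x^2}{\sin^2u}\right)du,
\]
with equality when $r=0$.
\end{lemma}

\begin{proof}
The case $r=0$ is Lemma \ref{lem:polar}. In general, write $\theta=\tanh\zeta$, $r=\tanh z$, $R=\sinh D$ and $x=\sinh\delta$. Then $|T_r|\leq x$ means $|\zeta-z|\leq\delta$, and Lemma \ref{lem:polar} reads
\[
\sinh\zeta=\sinh z\cosh D+\cosh z\sinh D\sin\varphi.
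\]
Condition on $D$. As $\sin\varphi$ increases from $-1$ to $1$, $\zeta$ increases from $z-D$ to $z+D$. If $D\leq\delta$, then $|T_r|\leq x$ surely. If $D>\delta$, then $|T_r|\leq x$ exactly when $\sin\varphi$ belongs to a certain subinterval of $[-1,1]$ of length
\[
\frac{\sinh(z+\delta)-\sinh(z-\delta)}{\cosh z\sinh D}=\frac{2x}{R}.
\]
The density of $\sin\varphi$ is even and increases on $[0,1)$. Among subintervals of this length, the centered one therefore has the smallest probability. Thus $P(|T_r|\leq x\mid R)\geq P(R|\sin\varphi|\leq x\mid R)$ in both cases.
\end{proof}

\section{The distribution of $R$.}\label{sec:radius}

By \eqref{eq:student} and Lemma \ref{lem:r}, we have the implication
\begin{equation}\label{eq:reduction}
P(R^2>y)\leq(1+y)^{-m/2}\ \text{ for all }y>0\quad\Longrightarrow\quad P(|T_r|>x)\leq Q_m(x)\ \text{ for all }x>0.
\end{equation}
In this section we compute the tail of $R^2$ and then bound it.

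\subsection{An exact formula.}

Let
\[
A:=\sum_{j=1}^d\lambda_jW_j^2,\qquad B:=\sum_{j=1}^d\lambda_j^2W_j^2,\qquad S:=\frac{A^2}{B}.
\]
Up to a constant factor, $S$ also occurs as the limit of a Wald statistic for a singular hypothesis \cite{drton}.

\begin{theorem}\label{thm:identity}
For every $y>0$,
\[
P(R^2>y)=\sqrt{1+y}\;E\big[e^{-yS/2}\big].
\]
\end{theorem}

When the eigenvalues are equal, $S=\chi_d^2$ and we recover Student's law with $d-1$ degrees of freedom. The proof uses Abel inversion, as in \cite[Theorem 2]{pillai}. We apply it to the regression slope $Z_{12}/Z_{11}$, which is conditionally Gaussian, and this makes the inversion explicit.

\begin{proof}
Let $b:=Z_{12}/Z_{11}$ and $\varepsilon:=R/\sqrt{1+R^2}$. By \eqref{eq:polar}, $b=\varepsilon\sin\varphi/(1+\varepsilon\cos\varphi)$. For real $x$, it follows that
\[
\{b>x\}=\{\varepsilon(\sin\varphi-x\cos\varphi)>x\}=\left\{\varepsilon\sin(\varphi-\arctan x)>\frac{x}{\sqrt{1+x^2}}\right\}.
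\]
Since $\varphi$ is uniform and independent of $\varepsilon$, the variable $b/\sqrt{1+b^2}$ has the law of $\varepsilon\sin\varphi$. On the other hand, given $W_1,\dots,W_d$, the slope $b$ is centered Gaussian with variance $B/A^2=1/S$. Hence
\begin{equation}\label{eq:slope}
\varepsilon\sin\varphi\overset{d}{=}\frac{G}{\sqrt{G^2+S}},
\end{equation}
where $G$ is standard normal and independent of $S$.

Put $\rho:=\sqrt{y/(1+y)}$ and $F(v):=|v|(v^2-\rho^2)^{-1/2}\mathbf 1_{\{|v|>\rho\}}$. We compute the expectation of $F$ on each side of \eqref{eq:slope}. If $\varepsilon\leq\rho$, then $F(\varepsilon\sin\varphi)=0$. If $\varepsilon>\rho$, the substitution $u=\varepsilon\cos\varphi$ gives
\[
E[F(\varepsilon\sin\varphi)\mid\varepsilon]=\frac2\pi\int_0^{\sqrt{\varepsilon^2-\rho^2}}\frac{du}{\sqrt{\varepsilon^2-\rho^2-u^2}}=1.
\]
The left side therefore gives $P(\varepsilon>\rho)=P(R^2>y)$. On the right side, the substitution $u=\sqrt{g^2-yS}$ gives
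\[
E\left[F\Big(\frac{G}{\sqrt{G^2+S}}\Big)\,\Big|\,S\right]=\sqrt{1+y}\,\sqrt{\frac2\pi}\int_{\sqrt{yS}}^\infty\frac{g\,e^{-g^2/2}}{\sqrt{g^2-yS}}\,dg=\sqrt{1+y}\;e^{-yS/2}.
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Comparison with Student's distribution.}

In the sequel, we write
\[
c(\lambda):=2\lambda-\lambda^2=1-(1-\lambda)^2.
\]
Note that $c\leq1$ everywhere and $c\geq0$ on $[0,2]$. We shall also use Bernoulli's inequality in the form
\begin{equation}\label{eq:bernoulli}
1+yv\geq(1+y)^v,\qquad y>0,\quad 0\leq v\leq1.
\end{equation}

\begin{lemma}\label{lem:product}
Let $y>0$ and $s\geq0$ satisfy $1+yc(s\lambda_j)>0$ for all $j$. Then
\[
P(R^2>y)\leq\sqrt{1+y}\,\prod_{j=1}^d\big(1+yc(s\lambda_j)\big)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Since $(A-sB)^2\geq0$, we have $S\geq2sA-s^2B=\sum_jc(s\lambda_j)W_j^2$. Insert this in Theorem \ref{thm:identity} and use the independence of the $W_j$.
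\end{proof}

\begin{theorem}\label{thm:general}
Let $m>0$, and suppose that one of the following conditions holds, where $\|\Gamma\|$ is the operator norm:
\begin{enumerate}[(a)]
\item $\lambda_1\leq2$ and $m\leq\sum_{j=1}^dc(\lambda_j)-1$;
\item $\|\Gamma\|\leq2$ and $m\leq2\tr\Gamma-\tr\Gamma^2-k-1$.
\end{enumerate}
Then $P(|T_r|>x)\leq Q_m(x)$ for all $x>0$ and all $|r|<1$.
\end{theorem}

\begin{proof}
Under (a), each $c(\lambda_j)$ lies in $[0,1]$. Lemma \ref{lem:product} with $s=1$ and \eqref{eq:bernoulli} give $P(R^2>y)\leq(1+y)^{-m/2}$, and \eqref{eq:reduction} applies.

Compression to $H$ increases neither the operator norm nor the Frobenius norm $\|\cdot\|_F$. Under (b), we therefore have $\lambda_1\leq2$ and
\[
\sum_{j=1}^dc(\lambda_j)=d-\|I_H-\Gamma_H\|_F^2\geq n-k-\|I-\Gamma\|_F^2=2\tr\Gamma-\tr\Gamma^2-k.
\]
Thus (b) implies (a).
\end{proof}

\begin{remark}
The test of Dutilleul \cite{dutilleul}, evaluated at the true covariance, uses the sample size $1+(\sum\lambda_j)^2/\sum\lambda_j^2$. Multiplying $\Gamma$ by $\sum\lambda_j/\sum\lambda_j^2$ in (a) shows that this size is valid whenever $\lambda_1\sum\lambda_j\leq2\sum\lambda_j^2$. No stationarity is needed.
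\end{remark}

\section{The effective sample size of an AR(1) process.}\label{sec:ar}

We now return to model \eqref{eq:model}, with $N$ as in \eqref{eq:N}. Every statement in this section also holds when $(X_0,Y_0)$ has the stationary law, and the proofs cover both initial conditions.

\subsection{Estimates for the covariance matrix.}

Let $C:=\{\alpha^{|i-j|}\}_{i,j=1}^n$ and $v:=(\alpha,\alpha^2,\dots,\alpha^n)^\intercal$. The covariance of $(X_1,\dots,X_n)$ is $(C-vv^\intercal)/(1-\alpha^2)$ for the zero start and $C/(1-\alpha^2)$ for the stationary start. We rescale it and take, respectively,
\begin{equation}\label{eq:Gamma}
\Gamma=\frac Nn\,(C-vv^\intercal)\qquad\text{or}\qquad\Gamma=\frac Nn\,C.
\end{equation}

\begin{lemma}\label{lem:traces}
If $N\geq2$, both matrices in \eqref{eq:Gamma} satisfy
\[
\|\Gamma\|\leq2,\qquad 2\tr\Gamma-\tr\Gamma^2\geq N,\qquad\tr\Gamma\leq N,\qquad\tr\Gamma^2\geq N-2.
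\]
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Validity and optimality.}

We can now state our main theorem.

\begin{theorem}\label{thm:main}
Let $|\alpha|<1$, $|r|<1$ and $N>2$. Then, for every $x>0$,
\[
P\left(\frac{|\theta_n-r|}{\sqrt{(1-\theta_n^2)(1-r^2)}}>x\right)\leq Q_{N-2}(x).
\]
In particular, $N$ is a valid sample size. More generally, if $k\geq1$ linearly independent deterministic regressors are removed from both series and $N>k+1$, then the correlation of the residuals satisfies $P(|T_r|>x)\leq Q_{N-k-1}(x)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:traces}, condition (b) of Theorem \ref{thm:general} holds with $m=N-k-1$.
\end{proof}

The next theorem shows that little is lost.

\begin{theorem}\label{thm:sharp}
If $N>6$, every valid sample size $N'$ satisfies
\[
N'\leq N+15+\frac{100}{N-6}.
\]
In particular, if $N\geq16$, the largest valid sample size lies in $[N,N+25]$.
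\end{theorem}

\begin{proof}
Let $r=0$ and $m=N'-2$. Validity means that $\theta_n^2$ is stochastically smaller than $t_m^2/(t_m^2+m)$, whose mean is $1/(m+1)$. Hence
\begin{equation}\label{eq:variance}
N'\leq1+\frac1{E\theta_n^2}.
\end{equation}
Now $\theta_n$ is the inner product of two independent copies of the unit vector with coordinates $\sqrt{\lambda_j}\,W_j/\sqrt A$. Distinct coordinates are orthogonal in $L^2$ by symmetry, so
\[
E\theta_n^2=\sum_j\lambda_j^2\,\big(E[W_j^2/A]\big)^2.
\]
The Cauchy--Schwarz inequality gives $E[W_j^2/A]\geq1/E[W_j^2A]$. By Lemma \ref{lem:traces},
\[
E[W_j^2A]=\sum_i\lambda_i+2\lambda_j\leq N+4.
\]
The eigenvalues of $\Gamma_H$ interlace those of $\Gamma$, so $\sum_j\lambda_j^2\geq\tr\Gamma^2-\|\Gamma\|^2\geq N-6$. Therefore $N'\leq1+(N+4)^2/(N-6)$, which is the stated bound.
\end{proof}

We have not optimized the constants. For $n=100$ and $\alpha=0.1$, the numerical value $nE\theta_n^2=1.029190$ in \cite[Table 1]{eh}, together with Theorem \ref{thm:main} and \eqref{eq:variance}, places the largest valid sample size between $98.01$ and $98.17$.

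\subsection{Confidence intervals and power.}

\begin{corollary}\label{cor:power}
Let $N>2$.
\begin{enumerate}[(a)]
\item Given $\gamma\in(0,1)$, define $\delta>0$ by $Q_{N-2}(\sinh\delta)=\gamma$. For every $|r|<1$, the interval with endpoints $\tanh(\artanh\theta_n\pm\delta)$ contains $r$ with probability at least $1-\gamma$.
\item If $0\leq\rho<|r|$, then
\[
P(|\theta_n|\leq\rho)\leq\left[\frac{(1-r^2)(1-\rho^2)}{(1-|r|\rho)^2}\right]^{(N-2)/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The interval in (a) contains $r$ exactly when $|T_r|\leq\sinh\delta$. For (b), put $\Delta:=\artanh|r|-\artanh\rho>0$. If $|\theta_n|\leq\rho$, then $|T_r|\geq\sinh\Delta$. By Theorem \ref{thm:main}, the continuity of $Q_{N-2}$ and \eqref{eq:student}, this has probability at most $(\cosh\Delta)^{-(N-2)}$. Finally, $\cosh\Delta=(1-|r|\rho)/\sqrt{(1-r^2)(1-\rho^2)}$.
\end{proof}

With $\rho=c_a/\sqrt n$, part (b) bounds the type II error of the test $|\sqrt n\,\theta_n|>c_a$ studied in \cite{eh}.

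\begin{remark}\label{rem:unknown}
Since $Q_m$ decreases in $m$, one may compute $N$ from any upper bound for $|\alpha|$. Suppose a statistic $\bar\alpha$ satisfies $P(|\alpha|>\bar\alpha)\leq\gamma'$. Compute $N$ from $\bar\alpha$, test at nominal level $\gamma$, and never reject if this $N$ is at most $2$. By a union bound, the resulting test has size at most $\gamma+\gamma'$. We make no claim about substituting a point estimate of $\alpha$.
\end{remark}

\section{General stationary sequences.}\label{sec:stationary}

We now identify the property of the AR(1) process that is responsible for Theorem \ref{thm:main}. Write $\av{g}:=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. Let $X$ and $Y$ be independent stationary Gaussian sequences with the same spectral density $f$, normalized so that $\av f=1$. Thus $\Gamma_{jl}=\av{f(\omega)e^{i(j-l)\omega}}$. Put
\[
\tau:=\av{f^2},\qquad M:=\operatorname*{ess\,sup}f,\qquad\text{so that}\quad1\leq\tau\leq M\leq\infty.
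\]
Bartlett's effective sample size is $n/\tau$. We call $w>0$ a \emph{valid fraction} if $nw$ is a valid sample size for every $n\geq3$ with $nw>2$.

\subsection{The largest valid fraction.}

If $M<\infty$, define for $y>0$
\[
J(y):=\sup\Big\{\av{\ln\big(1+yc(sf)\big)}:\ s\geq0,\ 1+yc(sM)>0\Big\}.
\]
If $M=\infty$, set $J(y):=0$. In both cases let
\[
w^*:=\inf_{y>0}\frac{J(y)}{\ln(1+y)}.
\]
A second expression for $J$ will be useful. Define $q>1$ by $y=(q-1)^2/(4q)$, and put $u=2ys/(q-1)$. Then $1+yc(s\lambda)=(1-u\lambda)(1+qu\lambda)$. Hence, for $M<\infty$,
\begin{equation}\label{eq:psi}
J(y)=\sup_{0\leq u<1/M}\psi(u),\qquad\psi(u):=\av{\ln\big((1-uf)(1+quf)\big)}.
\end{equation}

We need a large deviation lower bound of the type known for Toeplitz quadratic forms (see \cite{bgr}). We prove it directly, since $f$ may be unbounded.

\begin{lemma}\label{lem:ld}
For every $y>0$,
\[
\liminf_{n\to\infty}\frac1n\ln P\left(\frac{\theta_n^2}{1-\theta_n^2}>y\right)\geq-\frac{J(y)}2.
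\]
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

The following theorem says that this asymptotic obstruction is the only one, even for small $n$.

\begin{theorem}\label{thm:stationary}
A number $w>0$ is a valid fraction if and only if $w\leq w^*$. If $w>w^*$, there is a fixed threshold for $|\theta_n|$ at which the ratio of the true to the nominal rejection probability grows exponentially in $n$.
\end{theorem}

\begin{proof}
Suppose $0<w\leq w^*$, so that $M<\infty$. Fix $y>0$ and $s\geq0$ with $1+yc(sM)>0$. The function $h(\lambda):=\ln(1+yc(s\lambda))$ is finite and concave on $[0,M]$, and $h\leq\ln(1+y)$. We bound $\sum_jh(\lambda_j)$ from below by the classical argument of Berezin \cite{berezin}.

Let $e_1,\dots,e_{n-1}$ be orthonormal eigenvectors of $\Gamma_H$, and let $e_n$ be the constant unit vector. Put $F_j(\omega):=|\sum_le_j(l)e^{il\omega}|^2$. Then $\av{F_j}=1$, $\sum_{j=1}^nF_j\equiv n$, and $\lambda_j=\av{fF_j}$ for $j<n$. By Jensen's inequality,
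\[
\sum_{j=1}^{n-1}h(\lambda_j)\geq\sum_{j=1}^{n-1}\av{h(f)F_j}=n\av{h(f)}-\av{h(f)F_n}\geq n\av{h(f)}-\ln(1+y).
\]
Applying Lemma \ref{lem:product} and optimizing over $s$, we obtain
\[
P(R^2>y)\leq(1+y)\,e^{-nJ(y)/2}\leq(1+y)^{-(nw-2)/2}.
\]
By \eqref{eq:reduction}, $w$ is a valid fraction.

If $w>w^*$, choose $y$ with $J(y)<w\ln(1+y)$. By \eqref{eq:student}, the nominal probability $Q_{nw-2}(\sqrt y)$ is at most $(1+y)^{-(nw-2)/2}$. By Lemma \ref{lem:ld}, the true probability is at least $e^{-nJ(y)/2-o(n)}$. Their ratio grows exponentially.
\end{proof}

\subsection{Comparison with Bartlett's value.}

\begin{theorem}\label{thm:bartlett}
We have
\[
\min\left(\frac1\tau,\frac2M\right)\leq w^*\leq\min\left(\frac1\tau,\frac7M\right).
\]
Hence, when $\tau<\infty$, Bartlett's fraction $1/\tau$ is the largest valid fraction if $M\leq2\tau$, and it is not valid if $M>7\tau$. Moreover, for every $K>2$ there is a spectral density with $M=K\tau$ for which $1/\tau$ is not valid.
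\end{theorem}

\begin{proof}
If $M=\infty$, all three quantities vanish. Let $M<\infty$, and note that
\begin{equation}\label{eq:mean}
\av{c(sf)}=2s-s^2\tau=\frac1\tau-\tau\Big(s-\frac1\tau\Big)^2.
\end{equation}
For $s=\min(1/\tau,2/M)$, we have $0\leq c(s\lambda)\leq1$ on $[0,M]$ and $\av{c(sf)}\geq s$. By \eqref{eq:bernoulli}, $J(y)\geq s\ln(1+y)$. This is the lower bound.

From $\ln(1+v)\leq v$ and \eqref{eq:mean}, we get $J(y)\leq y/\tau$. Letting $y\to0$ gives $w^*\leq1/\tau$. Similarly, \eqref{eq:psi} gives $J(y)\leq(q-1)/M$. For $q=4$ we have $1+y=25/16$, and $3/\ln(25/16)<7$. This proves the upper bound.

For the last assertion, we first show that $w^*=1/\tau$ implies
\begin{equation}\label{eq:necessary}
\av{\ell(2-\ell)(1-\ell)^2}\geq0,\qquad\text{where }\ell:=f/\tau.
\end{equation}
If $w^*=1/\tau$, then $J(y)\geq(y-y^2/2)/\tau$. Choose $s_y$ attaining the supremum in $J(y)$ to within $2y^3/3$. We use the inequality $\ln(1+v)\leq v-v^2/2+v^3/3$, valid for $v>-1$, together with $c\leq1$ and \eqref{eq:mean}. After division by $y$, this gives
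\[
\tau\Big(s_y-\frac1\tau\Big)^2+\frac y2\Big(\av{c(s_yf)^2}-\frac1\tau\Big)\leq y^2.
\]
Consequently $s_y\to1/\tau$ as $y\to0$, and $\av{c(s_yf)^2}\leq1/\tau+2y$. In the limit, $\av{c(\ell)^2}\leq1/\tau=\av{c(\ell)}$, which is \eqref{eq:necessary}.

Now fix $K>2$ and $0<\eta<\min(1,K-2)$. Let $\ell$ be an even step function equal to $K$ on a proportion $p$ of $[-\pi,\pi]$ and to $1-\eta$ elsewhere. Choose $p\in(0,1)$ so that
\[
pK(K-1)=(1-p)\eta(1-\eta).
\]
Then $\av{\ell^2}=\av\ell$. Hence $f:=\ell/\av\ell$ satisfies $f/\tau=\ell$ and $M=K\tau$. For this density, the left side of \eqref{eq:necessary} is
\[
pK(K-1)\big[\eta(1+\eta)-(K-2)(K-1)\big]<0.
\]
Thus $w^*<1/\tau$, and Theorem \ref{thm:stationary} applies.
\end{proof}

\begin{remark}
The AR(1) spectral density is
\begin{equation}\label{eq:falpha}
f_\alpha(\omega):=\frac{1-\alpha^2}{1+\alpha^2-2\alpha\cos\omega}.
\end{equation}
For it, $M/\tau=(1+|\alpha|)^2/(1+\alpha^2)$, which increases to $2$ as $|\alpha|\to1$. Adding independent white noise can destroy validity. For $f=0.9+0.1f_{0.99}$ we have $M=20.8$ and $\tau<2$. Bartlett's formula then credits the series with more than $n/2$ observations, whereas $w^*<0.34$.
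\end{remark}

\section{Two different coefficients.}\label{sec:unequal}

When the two covariances differ, rotation invariance is lost and Lemma \ref{lem:polar} is unavailable. Nevertheless, the resulting formula for the law of $\theta$ survives if the covariances commute.

\subsection{Commuting covariances.}

\begin{proposition}\label{prop:commuting}
Let $d\geq2$ and $\lambda_j,\mu_j>0$. Let $\theta$ be the cosine of the angle between $(\sqrt{\lambda_j}\,W_j)_{j\leq d}$ and $(\sqrt{\mu_j}\,V_j)_{j\leq d}$. Put
\[
A_1:=\sum_j\lambda_jW_j^2,\qquad A_2:=\sum_j\mu_jW_j^2,\qquad B:=\sum_j\lambda_j\mu_jW_j^2,\qquad S:=\frac{A_1A_2}{B}.
\]
Then $P(|\theta|/\sqrt{1-\theta^2}>x)=E[G_S(x)]$ for all $x>0$, where
\[
G_s(x):=\frac2\pi\int_0^{\pi/2}\sqrt{1+\frac{x^2}{\sin^2u}}\;\exp\left(-\frac{s\,x^2}{2\sin^2u}\right)du.
\]
\end{proposition}

\begin{proof}
See Appendix C.
\end{proof}

\subsection{Reflecting and circular processes.}

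There are two familiar boundary conditions under which all AR(1) covariances commute. The \emph{circular} process satisfies the recursion in \eqref{eq:model} with $X_0=X_n$. The \emph{reflecting} process has density proportional to
\[
\exp\Big\{-\frac12\Big[(1-\alpha)^2\sum_{j=1}^nx_j^2+\alpha\sum_{j=1}^{n-1}(x_{j+1}-x_j)^2\Big]\Big\}.
\]
Its precision matrix differs from that of \eqref{eq:model} only in the first and last diagonal entries.

The circular covariances are diagonalized by the real Fourier basis, and the reflecting ones by the discrete cosine basis. In either case, the eigenvalues are proportional to $f_\alpha(\omega_j)$ for $0\leq j\leq n-1$, with $f_\alpha$ as in \eqref{eq:falpha}. Here $\omega_j=2\pi j/n$ in the circular case and $\omega_j=\pi j/n$ in the reflecting case. The index $j=0$ corresponds to the constant vector.

\begin{theorem}\label{thm:unequal}
Let $X$ and $Y$ be independent Gaussian AR(1) processes with coefficients $\alpha,\beta\in(-1,1)$ such that $\alpha\beta\geq0$, and put
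\[
N_{\alpha,\beta}:=n\,\frac{1-\alpha\beta}{1+\alpha\beta}.
\]
If both processes are reflecting and $N_{\alpha,\beta}>2$, then $N_{\alpha,\beta}$ is a valid sample size. If both are circular and $N_{\alpha,\beta}>3$, then $N_{\alpha,\beta}-1$ is a valid sample size.
\end{theorem}

\begin{proof}
Let $w:=N_{\alpha,\beta}/n$, $\lambda:=wf_\alpha$ and $\mu:=wf_\beta$. The correlation is unchanged by rescaling either series. We may therefore apply Proposition \ref{prop:commuting} with $\lambda_j=\lambda(\omega_j)$ and $\mu_j=\mu(\omega_j)$ for $1\leq j\leq n-1$.

Put $p(\omega):=\alpha+\beta-(1+\alpha\beta)\cos\omega$. From \eqref{eq:falpha},
\begin{equation}\label{eq:affine}
\frac1\lambda-1=\frac{2\alpha\,p}{(1-\alpha\beta)(1-\alpha^2)},\qquad\frac1\mu-1=\frac{2\beta\,p}{(1-\alpha\beta)(1-\beta^2)}.
\end{equation}
Thus $A_2-B$ and $A_1-B$ are both multiples of $\sum_j\lambda_j\mu_jp(\omega_j)W_j^2$, and the product of the two multipliers is nonnegative. Hence $(A_1-B)(A_2-B)\geq0$, that is,
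\begin{equation}\label{eq:tangent}
S\geq A_1+A_2-B=\sum_{j=1}^{n-1}\big(1-g(\omega_j)\big)W_j^2,\qquad g:=(1-\lambda)(1-\mu).
\end{equation}
Since $|1-\alpha e^{i\omega}|^2|1-\beta e^{i\omega}|^2=p^2+(1-\alpha\beta)^2\sin^2\omega$, identity \eqref{eq:affine} also gives
\[
g=(1-w^2)\,\frac{p^2}{p^2+(1-\alpha\beta)^2\sin^2\omega}\in[0,1].
\]
By \eqref{eq:tangent} and \eqref{eq:bernoulli},
\[
\sqrt{1+y}\;Ee^{-yS/2}\leq(1+y)^{-m/2},\qquad m:=n-2-\sum_{j=1}^{n-1}g(\omega_j).
\]
By Proposition \ref{prop:commuting} and \eqref{eq:student}, $m+2$ is a valid sample size provided $m>0$. It remains to bound the sum in $m$.

Parseval's identity gives $\av{f_\alpha f_\beta}=1/w$, so $\av g=1-w$. The function $p(\omega)/\sin\omega$ has derivative $(1+\alpha\beta-(\alpha+\beta)\cos\omega)/\sin^2\omega>0$, and it increases from $-\infty$ to $\infty$ on $(0,\pi)$. For $0<v<1-w^2$, the set $\{g>v\}\cap[0,\pi]$ therefore has the form $[0,\omega')\cup(\omega'',\pi]$. Let $l(v)$ be its length divided by $\pi$, so that $\int_0^{1-w^2}l(v)\,dv=\av g$.

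In the reflecting case, at most $nl(v)$ of the points $\omega_1,\dots,\omega_{n-1}$ satisfy $g>v$. In the circular case, $\{g>v\}$ consists of an arc centered at $0$ and an arc centered at $\pi$. Since $\omega_0=0$ is omitted, at most $nl(v)+1$ of the points satisfy $g>v$. Integrating in $v$, we find that $\sum_{j=1}^{n-1}g(\omega_j)$ is at most $n(1-w)$ in the first case and at most $n(1-w)+1$ in the second. Thus $m+2\geq N_{\alpha,\beta}$ and $m+2\geq N_{\alpha,\beta}-1$, respectively.
\end{proof}

The sign condition cannot be dropped. The direction of each centered series has a density bounded below on the unit sphere of $H$. Hence $P(|T_0|>x)$ is at least a constant multiple of $Q_{n-2}(x)$, and letting $x\to\infty$ shows that no sample size larger than $n$ is valid. When $\alpha\beta<0$, however, $N_{\alpha,\beta}-n$ is positive and grows linearly in $n$.

\section{Appendix A}

\subsection{Proof of Lemma \ref{lem:traces}}

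Put $a:=\alpha^2$, $b:=a^n$ and $w:=N/n=(1-a)/(1+a)$. Bounding the absolute row sums of $C$, and using $0\leq C-vv^\intercal\leq C$, we obtain in both cases
\[
\|\Gamma\|\leq w\,\frac{1+|\alpha|}{1-|\alpha|}=\frac{(1+|\alpha|)^2}{1+\alpha^2}\leq2.
\]
Summing geometric series gives
\begin{align*}
v^\intercal v&=\frac{a(1-b)}{1-a},\\
\tr C^2&=n+2\sum_{j=1}^{n-1}(n-j)a^j=\frac nw-\frac{2a(1-b)}{(1-a)^2},\\
v^\intercal Cv&=\sum_{j=1}^n(2j-1)a^j=\frac{a(1+a)(1-b)}{(1-a)^2}-\frac{2nab}{1-a}.
\end{align*}
For the stationary start, $\tr\Gamma=N$ and $\tr\Gamma^2=N-2a(1-b)/(1+a)^2\in[N-2,N]$. The three trace inequalities follow.

For the zero start, $\tr\Gamma^2=w^2\big(\tr C^2-2v^\intercal Cv+(v^\intercal v)^2\big)$. Hence
\begin{align*}
\tr\Gamma&=N-\frac{a(1-b)}{1+a}\leq N,\\
\tr\Gamma^2&=N-\frac{(4a+2a^2)(1-b)-4na(1-a)b-a^2(1-b)^2}{(1+a)^2}\geq N-2.
\end{align*}
Combining these two expressions and using $a\leq1$,
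\begin{align*}
2\tr\Gamma-\tr\Gamma^2-N&=\frac{a}{(1+a)^2}\Big[2(1-b)-a(1-b)^2-4n(1-a)b\Big]\\
&\geq\frac{a}{(1+a)^2}\Big[1-b^2-4n(1-a)b\Big].
\end{align*}
Now $a=(1-w)/(1+w)\leq e^{-2w}$, so $b\leq e^{-2N}$. Also $n(1-a)=N(1+a)\leq2N$. For $N\geq2$, it follows that
\[
b^2+4n(1-a)b\leq e^{-4N}+8Ne^{-2N}\leq e^{-8}+16e^{-4}<1.
\]
This completes the proof. \qed

\section{Appendix B}

\subsection{Proof of Lemma \ref{lem:ld}}

Let $\rho:=\sqrt{y/(1+y)}$ and $q:=(1+\rho)/(1-\rho)$, so that $y=(q-1)^2/(4q)$. We have $|\theta_n|\geq2|Z_{12}|/(Z_{11}+Z_{22})$. By \eqref{eq:polar} and Lemma \ref{lem:polar}, the right side has the same law as $|Z_{11}-Z_{22}|/(Z_{11}+Z_{22})$. Therefore
\[
P(|\theta_n|>\rho)\geq P(U_n>0),\qquad U_n:=\sum_{j=1}^{n-1}\lambda_j\big(W_j^2-qV_j^2\big).
\]

Szeg\H{o}'s theorem \cite[Chapter 5]{gs} states that, for bounded $f$, the empirical distribution of the eigenvalues of $\Gamma$ converges weakly to the distribution of $f(\omega)$ with $\omega$ uniform. By interlacing, the same holds for $\lambda_1,\dots,\lambda_{n-1}$. These eigenvalues lie in $(0,M]$, so $\lambda_1\to M$. If $M=\infty$, comparison with the bounded functions $\min(f,K)$ shows that $\lambda_1\to\infty$.

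Suppose first that $M=\infty$. Since $\sum_j\lambda_j\leq n$, Markov's inequality gives $P(\sum_j\lambda_jV_j^2\leq2n)\geq1/2$. Hence
\[
P(U_n>0)\geq\tfrac12P\big(W_1^2>2qn/\lambda_1\big)=e^{-o(n)},
\]
as required.

Now let $M<\infty$. The function $\psi$ in \eqref{eq:psi} is smooth and concave on $[0,1/M)$, with
\[
\psi'(u)=\av{\frac{qf}{1+quf}-\frac{f}{1-uf}},\qquad\psi'(0)=q-1>0.
\]
Fix $u\in[0,1/M)$ with $\psi'(u)\geq0$, and fix $\eta>0$. Under a new law $\widetilde P$, let the $W_j$ and $V_j$ be independent Gaussian variables with variances $(1-u\lambda_j)^{-1}$ and $(1+qu\lambda_j)^{-1}$, respectively. Let all of them be centered except $W_1$, whose mean is $\sqrt{n(\psi'(u)+\eta)/M}$.

Under $\widetilde P$, the mean of $U_n/n$ tends to $-\psi'(u)+\psi'(u)+\eta=\eta$, and the variance of $U_n$ is $O(n)$. Thus $\widetilde P(U_n>0)\to1$. The relative entropy of $\mathcal N(m,\sigma^2)$ with respect to $\mathcal N(0,1)$ is $(m^2+\sigma^2-1-\ln\sigma^2)/2$. The relative entropy $\mathcal K_n$ of $\widetilde P$ with respect to $P$ therefore satisfies
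\[
\frac{2\mathcal K_n}{n}\longrightarrow\psi(u)+\Big(\frac1M-u\Big)\psi'(u)+\frac\eta M.
\]
For any event $\mathcal E$, the entropy inequality gives $\widetilde P(\mathcal E)\ln(1/P(\mathcal E))\leq\mathcal K_n+\ln2$. We apply it to $\{U_n>0\}$ and let $\eta\to0$, obtaining
\[
\limsup_{n\to\infty}\frac2n\ln\frac1{P(U_n>0)}\leq J(y)+\Big(\frac1M-u\Big)\psi'(u).
\]
If $\psi'$ has a zero in $[0,1/M)$, take $u$ to be that zero. Otherwise $0<\psi'\leq q-1$ on this interval, and we let $u\uparrow1/M$. In either case the last term disappears. \qed

\section{Appendix C}

\subsection{Proof of Proposition \ref{prop:commuting}}

We show that each even moment of $\theta$ is the expectation of a universal function of $S$, and we then identify this function from the white noise case. The first step uses the integral representation of moments employed in \cite{erz,eh}.

In this appendix, let
\[
Z_{11}=\sum_j\lambda_jW_j^2,\qquad Z_{12}=\sum_j\sqrt{\lambda_j\mu_j}\,W_jV_j,\qquad Z_{22}=\sum_j\mu_jV_j^2.
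\]
For $s_1,s_2>0$ and $u^2<s_1s_2$,
\begin{align*}
E\,e^{uZ_{12}-(s_1Z_{11}+s_2Z_{22})/2}&=\prod_j\big(1+\lambda_js_1+\mu_js_2+\lambda_j\mu_j(s_1s_2-u^2)\big)^{-1/2}\\
&=E\,e^{u^2B/2-(s_1A_1+s_2A_2+s_1s_2B)/2}.
\end{align*}
Comparing the coefficients of $u^{2l}$ for an integer $l\geq1$ gives
\[
E\Big[Z_{12}^{2l}\,e^{-(s_1Z_{11}+s_2Z_{22})/2}\Big]=\frac{(2l)!}{2^l\,l!}\,E\Big[B^l\,e^{-(s_1A_1+s_2A_2+s_1s_2B)/2}\Big].
\]
Multiply by $(s_1s_2)^{l-1}/\big(4^l((l-1)!)^2\big)$ and integrate over $s_1,s_2>0$. All integrands are nonnegative. The left side becomes $E\theta^{2l}$. On the right side we substitute $v_i=s_iA_i$. This yields $E\theta^{2l}=E\,\Phi_l(S)$, where
\[
\Phi_l(s):=\frac{(2l)!}{8^l\,l!\,((l-1)!)^2}\;s^{-l}\int_0^\infty\!\!\int_0^\infty(v_1v_2)^{l-1}e^{-(v_1+v_2+v_1v_2/s)/2}\,dv_1\,dv_2.
\]
The function $\Phi_l$ depends neither on $d$ nor on the eigenvalues.

Next, define
\[
\Psi_l(s):=\int_0^12l\rho^{2l-1}\,G_s\Big(\frac{\rho}{\sqrt{1-\rho^2}}\Big)\,d\rho.
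\]
Since $\sqrt{1+y}\,e^{-sy/2}\leq1+s^{-1/2}$, both $G_s(x)$ and $\Psi_l(s)$ lie in $[0,1+s^{-1/2}]$.

If $\lambda_j=\mu_j=1$ for all $j$, then $S=\chi_d^2$, and the proposition holds by Lemma \ref{lem:r} and Theorem \ref{thm:identity}. Therefore $E\,\Phi_l(\chi_d^2)=E\,\Psi_l(\chi_d^2)$ for every $d\geq2$. Taking $d=2,4,6,\dots$, we see that the positive measures $\Phi_l(s)e^{-s/2}ds$ and $\Psi_l(s)e^{-s/2}ds$ on $(0,\infty)$ have the same moments. The second has a finite exponential moment, so it is determined by its moments. Hence $\Phi_l=\Psi_l$ almost everywhere.

We return to general $\lambda_j$ and $\mu_j$. By homogeneity, $S$ is the product of $\sum_jW_j^2$ and an independent variable bounded away from zero. In particular, $S$ has a density, and $ES^{-1/2}<\infty$ because $d\geq2$. For every $l\geq1$, we conclude that
\[
\int_0^12l\rho^{2l-1}P(|\theta|>\rho)\,d\rho=E\,\Phi_l(S)=E\,\Psi_l(S)=\int_0^12l\rho^{2l-1}E\,G_S\Big(\frac{\rho}{\sqrt{1-\rho^2}}\Big)\,d\rho.
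\]
Polynomials in $\rho^2$ are dense in $C[0,1]$. The bounded functions $P(|\theta|>\rho)$ and $E\,G_S(\rho/\sqrt{1-\rho^2})$ therefore agree almost everywhere on $(0,1)$. The first is right-continuous, and the second is continuous by dominated convergence. Hence they agree everywhere. \qed

\end{document}
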